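# Sharp thresholds for clustering disease prevalence trends with partly incorrect information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma et al. (2024) cluster disease prevalence trends with the help of a weight matrix mined from the literature, whose links may be wrong. We determine how much such a matrix can help exact recovery of the clusters. The matrix is arbitrary and symmetric, with entries in $[0,1]$ and row sums at most $d$. At each of the $n$ diseases, the true cluster outweighs every other cluster by a margin $h$, where $1\le h=o(n)$. We assume Gaussian errors of known variance, a fixed and known number of clusters of comparable size, and at most $n/(h+1)$ basis functions. The minimax squared separation is then of order
$$\frac{\log(n/h)}{h+1}+\log\Big(1+\frac d{h^2}\Big).$$
It is asymptotic to $8\log(n/h)/(h+1)$ whenever the second term is negligible. In that range a wrong link costs no more than the correct link it cancels. A procedure that knows neither the margin nor the curves attains these bounds by exhaustive search. In contrast, for two clusters, fixed dimension and $h\ll d\ll n$, linear smoothing followed by globally minimized fusion needs about $8\log(n/d)/(1+h^2/d)$ or more, however it is tuned. This can be larger by a factor of order $\log n$. For two known curves, a known margin and slowly growing $d/h$, the optimal threshold is attained in polynomial time.

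*Key words and phrases.* Clustering, exact recovery, information incorporation, minimax lower bound, penalized fusion.

## 1. Introduction

A prevalence curve is usually observed at few time points, while the number of diseases to be clustered is large. It is therefore natural to borrow from what is already known about relations among diseases. Building on penalized fusion (Ma and Huang (2017)), Ma et al. (2024) do so with a matrix $W$ of publication co-occurrences. They smooth the curves along $W$, mix the result with the raw data, and cluster the mixture. They stress that many links of $W$ may be irrelevant or wrong.

Their theory shows that an oracle estimator is a local minimizer of the fusion objective. The quality of $W$ enters only through the error of the smoothing step. This leaves open how weak a signal a partly wrong matrix allows one to cluster, and whether smoothing extracts all that the matrix offers.

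In this study we answer both questions under a deterministic condition: at each disease, the links to its own cluster outweigh those to any other cluster by at least $h$. The wrong links may be placed in any way. With three or more clusters, they may form the majority.

Among earlier studies, the closest fall into three groups. Let $\Delta$ be the separation between clusters in units of the noise, and let $d$ bound the row sums of $W$.

The first group gives sharp thresholds. Without a matrix, the threshold in moderate dimension is $\Delta^2\sim8\log n$ (Chen and Yang (2021), Ndaoud (2022)). Thresholds with a graph are known when it is drawn from a stochastic block model (Abbe, Fan and Wang (2022), Asadi et al. (2026)). These use the likelihood of independent edges, which is not available here.

The second group studies averaging over a graph (Baranwal, Fountoulakis and Jagannath (2021), Wei et al. (2022)). In a sufficiently dense block model, with $h$ and $d$ read as expected values, Wei et al. separate two classes when $\Delta^2\gg(d/h^2)\log n$. For bounded $\Delta$, they find that their optimal one-step nonlinear rule gains only a constant factor. Rosen and Xu (2026) study convex clustering when the graph has links between clusters.

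The third group counts stable clusterings or communities by describing each with a small sample of its members (Balcan, Blum and Vempala (2008), Balcan et al. (2013)). We use that idea, but a sharp threshold requires a count at each distance from the truth, with the exact leading constant.

This study makes four contributions. First, it proves such a count for every weight matrix (Theorem 3.1). Second, it derives matching upper and lower bounds on the separation (Theorems 3.2 and 3.3). When $d/h=o(\log(n/h))$, the information multiplies the effective sample size by $1+h$, whereas averaging guarantees only $1+h^2/d$. Third, it shows that no choice of linear smoother or tuning repairs this loss (Theorem 3.4). Fourth, it attains the sharp threshold in polynomial time in a restricted setting (Theorem 3.5).

## 2. Data

### 2.1. Prevalence curves

We observe $y_i(t_j)=f_i(t_j)+\varepsilon_{ij}$ for $i\le n$ and $j\le T$. The errors are independent $N(0,\sigma^2)$, with $\sigma$ known. The curve $f_i$ depends only on a label $z_i\in[K]=\{1,\dots,K\}$, where $K\ge2$ is known. Taking coordinates in an orthonormal basis of a $p$-dimensional spline space and dividing by $\sigma$ gives
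$$Y_i=\theta_{z_i}+\xi_i,\qquad \xi_i\sim N(0,I_p)\ \text{independently}.\tag{1}$$
If the curves lie in that space, or if $p=T$, nothing is lost. In that case $\min_{k\ne l}\|\theta_k-\theta_l\|^2=Tb_n^2/\sigma^2$, where $b_n$ is the separation used by Ma et al. (2024). *Exact recovery* means returning the partition defined by $z$.

### 2.2. Existing information

The matrix $W=(w_{ij})$ is nonrandom and scaled to have entries at most one. Let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$. For a labeling $x\in[K]^n$, define its votes and its margin by
$$v_j(x)=\sum_iw_{ij}e_{x_i},\qquad \operatorname{mar}(x)=\min_j\min_{l\ne x_j}\langle v_j(x),e_{x_j}-e_l\rangle .$$
For $h\ge1$, let $\mathcal Z_h=\{x:\operatorname{mar}(x)\ge h\}$. Let $\mathcal Z_0=[K]^n$, so that $h=0$ means that nothing is assumed about the quality of $W$. With two clusters, the margin at a disease is its correct weight minus its wrong weight.

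Write $\operatorname{dist}$ for Hamming distance. Given an integer bound $d$ on the row sums, put
$$L_h=\log\frac n{h+1},\qquad \Gamma_h=\log\Big(1+\frac d{h^2}\Big)\ \ (h\ge1),\qquad\Gamma_0=1 .$$

## 3. Methods

### 3.1. Smoothing followed by penalized fusion

Call a map $\tilde Y_i=\sum_jH_{ij}Y_j$, with $p\times p$ blocks $H_{ij}$, a *linear smoother* if $H_{\pi(i)\pi(j)}=H_{ij}$ for every permutation $\pi$ that preserves $W$. This covers every linear map built from $W$ without reference to the numbering of the diseases.

The first step of Ma et al. (2024) is least squares with a quadratic penalty weighted by $\eta w_{ij}$. Its fitted values are mixed with the data in proportions $\tau$ and $1-\tau$. The quadratic problem has a unique solution, so the result $\tilde Y$ is a linear smoother. Up to a constant factor and an additive constant, their second step minimizes
$$\frac12\sum_i\|\tilde Y_i-\mu_i\|^2+\sum_{i<j}\operatorname{pen}_\lambda(\mu_i-\mu_j).\tag{2}$$
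The penalty is even, zero at the origin and positive elsewhere. Diseases with equal $\mu_i$ form a cluster.

### 3.2. A margin-constrained approach

We use $W$ to restrict the labelings rather than to average the curves. Fix $\epsilon\in(0,1)$ and let $\rho=\epsilon/100$. Draw an independent standard Gaussian array $G$ and set
$$Y'=Y+\sqrt{(1-\rho)/\rho}\;G,\qquad Y''=Y-\sqrt{\rho/(1-\rho)}\;G .$$
These arrays are independent, with the same mean as $Y$ and noise variances $1/\rho$ and $1/(1-\rho)$. This is a standard substitute for sample splitting (Rasines and Young (2023)).

In Step 1, list all labelings in order of decreasing margin, breaking ties in a fixed way. Let $r(x)$ be the position of $x$ in the list. Let $(\tilde z,\hat\theta)$ minimize
$$\rho\sum_i\|Y_i'-\vartheta_{x_i}\|^2+16\log r(x)\tag{3}$$
over $x\in[K]^n$ and $\vartheta_1,\dots,\vartheta_K\in\mathbb R^p$. Put $\hat\Delta=\min_{k\ne l}\|\hat\theta_k-\hat\theta_l\|$.

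In Step 2, let $C_0$ be the constant of Theorem 3.1 and put
$$\Lambda_g=\frac{L_g}{g+1}+C_0\Gamma_g\log K .$$
Let $\hat h$ be the smallest $g\in\{0,\dots,d\}$ with $\hat\Delta^2\ge8(1+\epsilon/2)\Lambda_g$. Return
$$\hat z\in\arg\min_{x\in\mathcal Z_{\hat h}}\sum_i\|Y_i''-\hat\theta_{x_i}\|^2 .\tag{4}$$
If there is no such $g$, or if $\mathcal Z_{\hat h}$ is empty, return $\tilde z$. The procedure thus imposes only as much margin as the signal requires.

### 3.3. Statistical properties

Let $0\le h\le d<n$ be integers. We use the following conditions.

**(C1)** $W$ is symmetric, with zero diagonal, entries in $[0,1]$ and row sums at most $d$.

**(C2)** $z\in\mathcal Z_h$.

**(C3)** Every cluster has at least $n/(4K)$ members, and $\min_{k\ne l}\|\theta_k-\theta_l\|\ge\Delta$.

The first result bounds the number of competitors of $z$ at all distances simultaneously.

**Theorem 3.1.** *There is an absolute constant $C_0\ge1$ such that, under (C1) and (C2), every $x\in\mathcal Z_h\setminus\{z\}$ has $\operatorname{dist}(x,z)\ge h+1$, and for every $\alpha\in(0,1]$,*
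$$\sum_{x\in\mathcal Z_h}\exp\Big[-\operatorname{dist}(x,z)\Big\{\frac{\log(1/\alpha)}{h+1}+C_0\Gamma_h\log K\Big\}\Big]\le\exp\Big(\frac{n\alpha}{h+1}\Big).\tag{5}$$

For comparison, take $K=2$ and let $W$ consist of disjoint cliques of size $h+1$, so that no link is wrong. Without the $\Gamma_h$ term, the left side of (5) equals $(1+\alpha)^{n/(h+1)}$. Apart from that term, an arbitrary matrix therefore obeys essentially the same bound as an error-free one.

**Theorem 3.2.** *There is a constant $C=C(K,\epsilon)$ such that, if (C1)–(C3) hold and*
$$\Delta^2\ge(1+\epsilon)\frac{8L_h}{h+1}+C\Big(\Gamma_h+\frac pn\Big),\tag{6}$$
*then $\hat z$ recovers the clusters exactly with probability at least $1-5e^{-\epsilon L_h/4}$.*

The estimator does not depend on $h$. The case $h=0$ shows that, for $p=o(n\log n)$, it succeeds at $(1+\epsilon+o(1))8\log n$ however misleading $W$ is.

Let $\mathcal R(\Delta)$ be the minimax probability that exact recovery fails. The maximum is over all $(W,z,\theta)$ satisfying (C1)–(C3), and the minimum is over all possibly randomized procedures based on $(Y,W)$. In asymptotic statements, $K$ and $\epsilon$ are fixed and the other parameters may depend on $n$.

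**Theorem 3.3.** *There is an absolute constant $c>0$ such that, if $h=o(n)$ and*
$$\Delta^2\le\max\Big\{(1-\epsilon)\frac{8L_h}{h+1},\ c\,\Gamma_h\Big\},$$
*then $\mathcal R(\Delta)\to1$. This remains true when $\theta$ is known.*

Let $\Delta_*=\inf\{\Delta:\mathcal R(\Delta)\le1/2\}$. Since $d\ge h$, we have
$$\frac1{h+1}\le2\Gamma_h .\tag{7}$$
The two theorems therefore give the following.

**Corollary.** *If $h=o(n)$ and $p\le n/(h+1)$, then*
$$\Delta_*^2\asymp \frac{L_h}{h+1}+\Gamma_h ,$$
*with constants depending only on $K$. If also $(h+1)\Gamma_h=o(L_h)$, then $\Delta_*^2\sim8L_h/(h+1)$.*

The last condition holds whenever $h\ge1$ and $d/h=o(L_h)$. The threshold is then asymptotically the same as for $d=h$, where every link is correct. With two clusters, this allows the proportion of wrong links to tend to one half. If instead $(h+1)\Gamma_h/L_h\to\infty$, the wrong links raise the threshold by an unbounded factor.

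We next consider the approach of Section 3.1.

**Theorem 3.4.** *Let $K=2$, $h\ge1$, $d/h\to\infty$, $n/d\to\infty$ and $\log p=o(\log(n/d))$. Suppose that*
$$\Delta^2\le(1-\epsilon)\frac{8\log(n/d)}{1+h^2/d}.\tag{8}$$
*There are $(W,z,\theta)$ satisfying (C1)–(C3) such that, with probability tending to one, no linear smoother makes the two clusters strictly separable by a hyperplane. On this event, for every $(\eta,\tau,\lambda)$, no global minimizer of (2) gives the true clusters.*

The conclusion holds for all smoothers simultaneously, so it covers tuning that uses the data or even the true labels.

The constant in (8) is sharp for separability when $\log d=o(\log n)$ and $\theta_1=-\theta_2$. Indeed, take $\tilde Y_i=Y_i+(h/d)\sum_jw_{ij}Y_j$. Its component along $\theta_{z_i}$ has mean at least $(\Delta/2)(1+h^2/d)$ and variance at most $1+h^2/d$. Separation thus fails with probability at most $n\exp\{-\Delta^2(1+h^2/d)/8\}$.

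These results do not contradict Theorem 3.2 of Ma et al. (2024), which asserts only that a suitable local minimizer exists. In their notation, its rate conditions hold with two clusters of comparable size, $\tau=0$, $T=n$, $q=3$, $m\asymp n^{1/3}$, $\lambda=n^{-0.6}$ and $b_n=n^{-0.7}$. For fixed $\sigma$ this gives $\Delta^2\asymp n^{-0.4}$. By Theorem 3.3, no procedure can reliably select that minimizer over our class when $h\le n^{0.4}$.

### 3.4. Computation

Steps 1 and 2 are exhaustive searches. In the following setting they can be avoided.

**Theorem 3.5.** *Let $K=2$, and let $\theta_1,\theta_2$ and $h$ be known. Suppose that (C1)–(C3) hold, $1\le h=o(n)$, and $(d/h)^2\log(2d/h)=o(L_h)$. If $\Delta^2\ge(1+\epsilon)8L_h/(h+1)$, a randomized polynomial-time algorithm recovers the clusters exactly with probability tending to one.*

For each disease, the algorithm uses the neighbors of its neighbors to build a short list of local labelings. It selects one using independent data and finishes with a majority vote. It is given in Supplementary Material S5. Theorems 3.1–3.4 are proved in S1–S4.

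## 4. Examples

The table evaluates the Corollary and Theorem 3.4 for $K=2$ and fixed $p$, with $h$ and $d$ rounded to integers. The last column is the asymptotic squared separation below which smoothing followed by (2) can fail.

| $h$ | $d$ | Optimal $\Delta_*^2$ | Bound for smoothing |
|---|---|---|---|
| $\log^2n$ | $\log^{7/3}n$ | $\sim8/\log n$ | $8/\log^{2/3}n$ |
| $\log n$ | $\log^2n$ | $\asymp1$ | $4\log n$ |
| $\log n$ | $\log^3n$ | $\asymp\log\log n$ | $8\log n$ |
| fixed, $\ge1$ | $d\to\infty$, $d=n^{o(1)}$ | $\sim8\log n/(h+1)$ | $8\log n$ |

The first row is covered by Theorem 3.5. It shows an unbounded gap at vanishing separation, unlike the one-step comparison of Wei et al. (2022) for block models. In the second row, bounded separation suffices, while smoothing only halves the requirement that applies without information. In the last two rows, smoothing gains nothing to first order.

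## 5. Discussion

Over a wide range, the worst-case value of a partly incorrect matrix is determined by its margin. Ma et al. (2024) are thus right that unreliable information can be very useful. However, their linear first step can lose a factor of order $\log n$ in squared separation.

Several limitations remain. The margin must hold at every disease, which is a strong requirement for real co-occurrence counts, and we have not checked it on such data. We assume independent Gaussian errors of known variance and a known, fixed number of clusters. The term $\Gamma_h$ is determined only up to constants. We do not know whether the optimal separation can be attained in polynomial time throughout the range of the Corollary.

## Supplementary Material

### S1. Proof of Theorem 3.1

We build a probability distribution on labelings that gives enough mass to every member of $\mathcal Z_h$. Labels are revealed in random order, as in Radhakrishnan (1997), and each is predicted from a sample of earlier neighbors. In this section, $C$ denotes absolute constants.

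For $h=0$, the left side of (5) is at most $\{1+(K-1)\alpha/K\}^n\le e^{n\alpha}$. Assume that $h\ge1$ and put $\kappa=d/h^2$.

For a labeling $x$, let $S=\{i:x_i\ne z_i\}$ and $D_j=\sum_{i\in S}w_{ij}$. If $x\in\mathcal Z_h$ and $j\in S$, then
$$2h\le\langle v_j(z)-v_j(x),e_{z_j}-e_{x_j}\rangle\le2D_j .$$
Hence, for $x\in\mathcal Z_h$,
$$D_j\ge h\quad(j\in S),\qquad\sum_jD_j\le d|S| .\tag{9}$$
Since $w_{jj}=0$ and $w_{ij}\le1$, a nonempty $S$ has at least $h+1$ elements.

*The distribution.* Let $N_1,\dots,N_n$ be independent Poisson processes of rate one, with first arrival times $U_1,\dots,U_n$. For any $x\in[K]^n$ and $t>0$, define
$$M_j=\sum_{i\in S}N_i(w_{ij}t),\qquad \hat v_j=v_j(z)+\frac1t\sum_{i\in S}N_i(w_{ij}t)(e_{x_i}-e_{z_i}).$$
Then $M_j$ is Poisson with mean $tD_j$, and $E\hat v_j=v_j(x)$. Let $\hat x_j$ be the index of the first largest coordinate of $\hat v_j$. If $M_j=0$, then $\hat x_j=z_j$.

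Put $\omega=1$ if $\kappa\le1$, and $\omega=1/(2\kappa)$ otherwise. When $M_j\ge1$, put $R_j=(ht)^2/M_j$. Define
$$\gamma_j=\begin{cases}\alpha e^{-ht}/2,&M_j=0,\\ \omega(1+R_j)^{-2}/2,&M_j\ge1,\end{cases}$$
and the probability vector
$$q_{j,t}=(1-\gamma_j)\{\omega e_{\hat x_j}+(1-\omega)e_{z_j}\}+\frac{\gamma_j}K(1,\dots,1).$$

Almost surely, $N_i(w_{ij}U_j)>0$ implies $U_i<U_j$. So $q_{j,U_j}$ depends on $x$ only through the coordinates that precede $j$ in the order of arrival. It follows that $Q(x)=\prod_jq_{j,U_j}(x_j)$ sums to one over $[K]^n$.

Let $\ell_j(t)=-\log q_{j,t}(x_j)$. This process does not involve $N_j$, and $U_j$ is exponential with mean one. Jensen's inequality, applied to each $EQ(x)$, gives
$$\sum_xe^{-\ell(x)}\le1,\qquad \ell(x)=\sum_j\int_0^\infty e^{-t}E\ell_j(t)\,dt .\tag{10}$$
We now fix $x\in\mathcal Z_h$ and bound $\ell(x)$. We use $-\log(1-y)\le2y$ for $0\le y\le1/2$.

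*The event $M_j=0$.* If $j\notin S$, then $\ell_j(t)\le\alpha e^{-ht}$ on this event. Its contribution to $\ell(x)$ is at most $\alpha/(h+1)$.

If $j\in S$, then $\ell_j(t)=\log(2K/\alpha)+ht$ on this event, which has probability at most $e^{-ht}$ by (9). Its contribution is at most $\{\log(2K/\alpha)+1\}/(h+1)$.

By (7), the total contribution of these events is at most
$$\frac{n\alpha}{h+1}+|S|\Big\{\frac{\log(1/\alpha)}{h+1}+C\Gamma_h\log K\Big\}.\tag{11}$$

*An estimate on the event $M_j\ge1$.* Fix $j$ with $D_j>0$ and write $M,R,D$ for $M_j,R_j,D_j$. Let $B=\{M\ge1,\ \hat x_j\ne x_j\}$. We claim that
$$\int_0^\infty e^{-t}E\big[(1+R)^{-2}1_{\{M\ge1\}}+\{1+\log(1+R)\}1_B\big]dt\le C\min\Big(1,\frac D{h^2}\Big).\tag{12}$$

The vector $t\{\hat v_j-v_j(x)\}$ is a sum of independent centered Poisson variables, each multiplied by a vector of squared length two. The variances of these variables sum to $tD$, as do their fourth cumulants. Expanding the fourth power gives
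$$t^4E\|\hat v_j-v_j(x)\|^4\le12(tD)^2+4tD\le12EM^2 .$$
On $B$, the margin of $x$ forces $\|\hat v_j-v_j(x)\|^2\ge h^2/2$. Also, $P(M\ge1)\le\min(1,tD)$ and $(1+R)^{-2}\le M^2/(ht)^4$. Therefore
$$P(B)\le48g,\qquad E[(1+R)^{-2};M\ge1]\le g,$$
where
$$g=\min\Big\{1,\ tD,\ \frac{t^2D^2+tD}{(ht)^4}\Big\}.$$
Since $E(M+1)^{-1}\le1/(tD)$, we also have
$$E[R;M\ge1]\le(ht)^2\min\{tD,\ 2/(tD)\}.$$

Put $a=\min(1,D/h)$, $t_0=\max(D,h)/h^2$ and $u=\max(1,t/t_0)$. Then
$$g\le2au^{-2},\qquad E[R;M\ge1]\le2au^3 .\tag{13}$$
To verify this, consider two cases.

- If $D\ge h$, then $a=1$. We have $g\le1$ for $t\le t_0$, and $g\le u^{-2}+(h/D)^2u^{-3}$ for $t>t_0$. The expectation is at most $2t/t_0$.
- If $D<h$, then $t_0=1/h$ and $tD=aht$. We have $g\le a$ for $t\le t_0$, and $g\le(a^2u^2+au)/u^4$ for $t>t_0$. The expectation is at most $a(ht)^3$.

Now use $\log(1+R)\le5\log u+R/u^5$. By (13), the expectation in (12) is at most $Cau^{-2}(1+\log u)$. This function of $t$ is bounded by a constant, and its integral over $(0,\infty)$ is at most $Cat_0=CD/h^2$. This proves (12).

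*Summation.* Suppose that $\kappa\le1$. On $\{M_j\ge1\}$,
$$\ell_j(t)\le(1+R)^{-2}+\{\log(2K)+2\log(1+R)\}1_B .$$
By (9) and (12), these events contribute at most $C\kappa|S|\log K$ in total.

Suppose that $\kappa>1$. On $\{M_j\ge1\}$,
$$\ell_j(t)\le\begin{cases}\omega\{(1+R)^{-2}+2\cdot1_B\},&j\notin S,\\ \log(2K/\omega)+2\log(1+R)1_B,&j\in S.\end{cases}$$
The indices outside $S$ contribute at most $C\omega\kappa|S|\le C|S|$. Each index in $S$ contributes at most $\log(4K\kappa)+C$.

In both cases the total is at most $C|S|\Gamma_h\log K$. Adding (11) and substituting in (10) proves (5). ∎

### S2. Proof of Theorem 3.2

We may take $\Delta$ to be the actual minimum separation. For large $C$, (6) implies $\Delta^2\ge8(1+\epsilon)\Lambda_h$.

*Step 1.* We follow the usual argument for Gaussian model selection (Birgé and Massart (2001)). Theorem 3.1 with $\alpha=1$, together with (7), gives
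$$\log r(z)\le\log|\mathcal Z_h|\le n\Gamma_h(2+C_0\log K),\qquad L_h\le\frac n{h+1}\le2n\Gamma_h .\tag{14}$$

Let $\xi'=\sqrt\rho\,(Y_i'-\theta_{z_i})_{i\le n}$, a standard Gaussian array. Let $P_x$ be the projection onto the arrays of the form $(\vartheta_{x_i}+\vartheta'_{z_i})_{i\le n}$. Its rank is at most $2Kp$. By Gaussian concentration and $\sum_xr(x)^{-2}<2$, with probability at least $1-2e^{-L_h}$,
$$\|P_x\xi'\|^2\le4Kp+4L_h+8\log r(x)\quad\text{for all }x .$$

Work on this event, and let $F=\sqrt\rho\,(\hat\theta_{\tilde z_i}-\theta_{z_i})_{i\le n}$. Comparing (3) at its minimizer and at the truth gives
$$\|F\|^2\le2\langle\xi',F\rangle+16\log r(z)-16\log r(\tilde z).$$
Since $2\langle\xi',F\rangle\le\|F\|^2/2+2\|P_{\tilde z}\xi'\|^2$, we obtain
$$\|F\|^2\le16Kp+16L_h+32\log r(z)\le\rho^3\Delta^2\frac n{4K}.$$
The last inequality follows from (6) and (14) when $C$ is large.

By (C3), each true cluster $k$ thus contains a disease $i$ with $\|\hat\theta_{\tilde z_i}-\theta_k\|\le\rho\Delta$. Different clusters yield different estimated centers. The sets $\mathcal Z_g$ are invariant under renaming of labels, so we may assume that $\|\hat\theta_k-\theta_k\|\le\rho\Delta$ for every $k$.

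It follows that $\hat\Delta^2\ge(1-2\rho)^2\Delta^2\ge8(1+\epsilon/2)\Lambda_h$. Hence $\hat h\le h$ and $z\in\mathcal Z_{\hat h}$.

*Step 2.* Condition on $Y'$. Suppose that $z_i=k$ and $x_i=l\ne k$, and let $b=\|\hat\theta_k-\hat\theta_l\|\ge\hat\Delta$. The variable
$$\|Y_i''-\hat\theta_l\|^2-\|Y_i''-\hat\theta_k\|^2$$
is Gaussian. Its variance is $4b^2/(1-\rho)$, and its mean is at least $b^2-2\rho\Delta b\ge(1-3\rho)b^2$. These variables are independent over $i$. So $x$ does at least as well as $z$ in (4) with probability at most
$$\exp\{-(1-7\rho)\operatorname{dist}(x,z)\hat\Delta^2/8\}\le\exp\{-(1+\epsilon/4)\Lambda_{\hat h}\operatorname{dist}(x,z)\}.$$

Apply Theorem 3.1 with margin $\hat h$ and $\alpha=(\hat h+1)/n$. The sum of these bounds over $x\in\mathcal Z_{\hat h}\setminus\{z\}$ is at most
$$e\cdot\exp\{-\epsilon(\hat h+1)\Lambda_{\hat h}/4\}\le e\cdot e^{-\epsilon L_h/4}.$$
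Adding the failure probability of Step 1 completes the proof. ∎

### S3. Proof of Theorem 3.3

Take $\theta_l=(l-3/2)\Delta\,(1,0,\dots,0)^\top$, and write $-$ and $+$ for the labels 1 and 2.

Each construction below uses at most $n/2$ diseases and only these two labels. We then *pad* it as follows. Divide the remaining diseases into $K$ groups whose sizes differ by at most one, and give group $l$ the label $l$. Within a group of size $g$, give every pair the weight $h/(g-1)$.

For large $n$, these weights are at most one and each group has at least $n/(4K)$ members. The padded diseases have margin $h$. Because their labels are fixed, distinct labelings of the construction give distinct partitions.

*The first term.* Take $N=\lfloor n/(2h+2)\rfloor$ disjoint cliques of size $h+1$ with unit weights, and give the cliques independent uniform signs. Conditions (C1)–(C3) hold. The Bayes rule recovers all signs with probability
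$$\{1-\bar\Phi(\Delta\sqrt{h+1}/2)\}^N,$$
where $\bar\Phi$ is the standard normal tail. If $\Delta^2\le(1-\epsilon)8L_h/(h+1)$, the tail is at least $e^{-(1-\epsilon+o(1))L_h}$. Since $N\sim e^{L_h}/2$, the probability tends to zero.

*The second term.* We need a matrix for which many nearby labelings have a large margin. We obtain it from a first moment calculation. Related calculations appear in Balcan et al. (2013) and, for stable states of spin glasses, in Dandi, Gamarnik and Zdeborová (2023).

**Lemma S1.** *There is an integer $M_0$ with the following property. Let $k\ge M\ge M_0$ be integers and put $a=\sqrt{2k\log M}$. There is a symmetric $kM\times kM$ matrix $J$, with zero diagonal and other entries $\pm1$, for which at least $M^{k/4}$ sets $S$ of size $k$ satisfy*
$$\sum_{v\in S}J_{uv}\ge a+\sqrt k\quad(u\in S),\qquad\sum_{v\in S}J_{uv}\le a\quad(u\notin S).\tag{15}$$

*Proof.* Choose the entries above the diagonal independently and uniformly, and fix $S$. The conditions for $u\notin S$ are independent of one another and of the entries within $S$. By Hoeffding's inequality, each fails with probability at most $1/M$. All of them hold with probability at least $(1-1/M)^{k(M-1)}\ge e^{-k}$.

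For the $q=\binom k2$ entries within $S$, consider instead independent signs with mean $\beta=(a+3\sqrt k)/(k-1)$. As $M\to\infty$, $\beta\to0$ uniformly in $k\ge M$. Under this law, each condition for $u\in S$ holds with probability at least $1-e^{-2}>1/2$. Increasing events under a product measure are positively correlated (Harris (1960)). So all $k$ conditions hold with probability at least $2^{-k}$.

The sum $\Sigma$ of the $q$ entries exceeds $q\beta+2k^{3/2}$ with probability at most $e^{-4k}$. Thus, with probability at least $2^{-k-1}$, the conditions hold and $\Sigma\le q\beta+2k^{3/2}$.

Use $\log(1+y)\le y-y^2/2+y^3/3$. On this event, the log likelihood ratio against uniform signs is at most
$$\beta\Sigma-\frac{q\beta^2}2+\frac{q\beta^3}3\le q\beta^2\Big(\frac12+\frac\beta3\Big)+2\beta k^{3/2}=\Big(\frac12+o(1)\Big)k\log M .$$
Here $o(1)$ refers to $M\to\infty$, uniformly in $k\ge M$. Hence (15) has probability at least $M^{-(1/2+o(1))k}$ under uniform signs. There are $\binom{kM}k\ge M^k$ choices of $S$, so the expected number of successes exceeds $M^{k/4}$ for large $M$. ∎

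Suppose that positive integers $r,k,M$ satisfy
$$k\ge M\ge M_0,\qquad r\sqrt k\ge h,\qquad 20rkM\le d .\tag{16}$$
Let $J$ be as in the lemma. Put $m=rkM$ and $b_u=\sum_vJ_{uv}-2a-\sqrt k$. Increasing $M_0$ if necessary, we have $|b_u|\le2kM$.

For each sign $s$, take a clique $A^s$ of size $4m$ with unit weights. For each $u\le kM$ and each sign $s$, take a block $B_u^s$ of $r$ diseases. Add the following links.

- For $u\ne v$, join all of $B_u^s$ to all of $B_v^{sJ_{uv}}$ with weight one.
- If $b_u\ne0$, join all of $B_u^s$ to all of $A^{s\operatorname{sign}(b_u)}$ with weight $r|b_u|/(4m)\le1/2$.

This uses $10m\le n/2$ diseases, and all row sums are at most $5m\le d$.

Given $S$, put $\chi_u=1$ for $u\in S$ and $\chi_u=-1$ otherwise. Label $A^s$ by $s$ and $B_u^s$ by $s\chi_u$. The margin at a member of $B_u^s$ is
$$r\chi_u\Big(\sum_vJ_{uv}\chi_v+b_u\Big)=r\chi_u\Big(2\sum_{v\in S}J_{uv}-2a-\sqrt k\Big).$$
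Under (15), this is at least $r\sqrt k\ge h$. The margin in $A^s$ is at least $4m-1-m/2\ge h$. After padding, we therefore have $N\ge M^{k/4}$ labelings satisfying (C1)–(C3) with the same $W$.

Let $P_0$ be the law of the data for $S=\varnothing$. Each of the $N$ labelings differs from that one at $2rk$ diseases. Its likelihood ratio $\mathcal L_S$ thus satisfies $E_0\mathcal L_S^2=e^{2rk\Delta^2}$. The average success probability of any procedure is at most
$$\frac1NE_0\max_S\mathcal L_S\le\frac1N\Big(\sum_SE_0\mathcal L_S^2\Big)^{1/2}\le M^{-k/8}e^{rk\Delta^2}.$$
This tends to zero if $k\to\infty$ and $\Delta^2\le(\log M)/(16r)$.

It remains to choose $r,k,M$. We take $c\le1$ and argue along subsequences. If $c\Gamma_h\le4L_h/(h+1)$, the first construction suffices. Otherwise, for large $n$, we have $h\ge1$ and $d/h\ge2L_h\to\infty$. Let $\kappa=d/h^2$.

- If $\kappa\ge20M_0^2$, take $r=1$, $M=\lfloor\sqrt{\kappa/20}\rfloor$ and $k=h^2M$. Then (16) holds, $k\gtrsim\sqrt d\to\infty$, and $\log M\gtrsim\Gamma_h$.
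- If $\kappa<20M_0^2$, take $M=M_0$, $r=\lceil40M_0/\kappa\rceil$ and $k=\lfloor d/(20rM_0)\rfloor$. Then $r\asymp1/\kappa$ and $k\asymp(d/h)^2\to\infty$. For large $n$, $r^2k\ge rd/(40M_0)\ge h^2$, so (16) holds. Also, $(\log M)/r\gtrsim\kappa\ge\Gamma_h$.

All implied constants are absolute, which proves the theorem. ∎

### S4. Proof of Theorem 3.4

Let $k$ be the largest odd integer with $k(h+2)\le d$. A *unit* consists of $k$ disjoint cliques of size $h+2$ and one hub joined to all their members. All weights are one. In a unit of sign $s$, the hub and $(k+1)/2$ cliques have label $s$, and the other cliques have label $-s$. All margins are at least $h$, and all row sums are at most $d$.

Take $N=\lfloor n/(4d+4)\rfloor$ units of each sign. Use the centers and the padding of S3.

For unit $g$, let $F_g\in\mathbb R^{2p}$ have two blocks. The first is the observation at the hub. The second is the sum of the other observations in the unit, divided by $\sqrt{k(h+2)}$. These vectors are independent, with law $N(s\nu,I_{2p})$ in a unit of sign $s$, where
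$$\|\nu\|^2=\frac{\Delta^2}4\Big(1+\frac{h+2}k\Big)\le(1-\epsilon+o(1))\,2\log N .$$
Here we used $k\sim d/(h+2)$ and $1+(h+2)^2/d\sim1+h^2/d$.

The matrix $W$ is preserved by permuting units, cliques within a unit, and members within a clique. Hence every linear smoother has the form
$$\tilde Y_{\mathrm{hub}(g)}=AF_g+b,$$
where the matrix $A$ and the vector $b$ do not depend on $g$. The vector $b$ may depend on the data.

If the smoothed clusters are strictly separable, some $\psi\ne0$ therefore satisfies
$$\min_{g\text{ of sign }+}\langle\psi,F_g\rangle>\max_{g\text{ of sign }-}\langle\psi,F_g\rangle .$$
Then some closed half-space with the origin on its boundary misses all $N$ points of one sign. Under either law, every such half-space has probability at least $\bar\Phi(\|\nu\|)$. For large $n$, this exceeds $\delta=N^{-1+\epsilon/2}$.

We use the following form of the $\varepsilon$-net theorem (Blumer et al. (1989)). If a class has VC dimension at most $V$ and $N\delta\ge2$, then $N$ independent points meet every member of probability greater than $\delta$, except with probability at most $2(2N+1)^V2^{-N\delta/2}$. Here we may take $V=2p+1=N^{o(1)}$, so the bound tends to zero. This proves the first assertion.

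Now let $\mu$ be a global minimizer of (2), with $\mu_i\ne\mu_j$. Replacing $\mu_i$ by $\mu_j$ cannot decrease the objective, and neither can replacing $\mu_j$ by $\mu_i$. When the two changes are added, the penalties involving other diseases cancel. This leaves
$$\langle\tilde Y_i-\tilde Y_j,\mu_i-\mu_j\rangle\ge2\operatorname{pen}_\lambda(\mu_i-\mu_j)>0 .$$
If $\mu$ gave the true clusters, they would thus be strictly separable. ∎

### S5. The algorithm and proof of Theorem 3.5

Subtract the midpoint of the two centers and project onto their difference. This gives $y_i=\mu z_i+\xi_i$, with $z_i=\pm1$, standard normal $\xi_i$ and $\mu\ge\Delta/2$. Split $y$ into $y'$ and $y''$ as in Section 3.2. Put
$$L=L_h,\qquad r=\Big\lceil\frac{36d^2}{\rho^2h^2}\Big\rceil,\qquad\delta=\frac12\sqrt{\rho h^3}.$$
By assumption, $r\log r=o(L)$.

For each disease $i$, call $j$ a neighbor if $w_{ij}>0$, and carry out the following steps. The search over a leading singular subspace is borrowed from Kolla (2011).

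1. Let $A$ have one row for each neighbor $j$, equal to $\sqrt{w_{ij}}$ times row $j$ of $W$. Let $V$ be the span of its first $r$ left singular vectors, or the whole space if there are fewer.
2. Consider all $u\in V$ whose coordinates in this basis lie in $\{l\delta/\sqrt r:\ l=-r,\dots,r\}$. For each $u$, set $x_j=\operatorname{sign}(Ay'/\mu-u)_j$ at the neighbors, and set $x_i=\operatorname{sign}\sum_jw_{ij}x_j$. Keep $x$ if $|\sum_jw_{ij}x_j|\ge(1-2\rho)h$.
3. Among the kept candidates, maximize the score $x_iy_i''+\sum_jw_{ij}x_jy_j''$. Let $\check z_i$ be the label of $i$ in the maximizer, or $+1$ if there is no candidate.

Finally, return $\operatorname{sign}(W\check z)$. Each disease has at most $(2r+1)^r=e^{o(L)}=n^{o(1)}$ candidates, so the running time is polynomial.

*The list contains a good candidate.* Write $y'/\mu=z+\zeta$. The coordinates of $\zeta$ are independent centered Gaussians with variance $1/(\rho\mu^2)\le h/(\rho L)$. Let $P$ be the projection onto $V$. We have $\|A\|_F\le d$, and hence $\|(I-P)A\|_{\mathrm{op}}\le d/\sqrt r$.

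For large $n$, $r\le L$. Gaussian concentration then gives, with probability at least $1-2e^{-2L}$,
$$\|A\zeta\|\le d\sqrt{\frac h{\rho L}}\,(1+2\sqrt L)\le\sqrt r\,\delta,$$
$$\|(I-P)A\zeta\|\le d\sqrt{\frac h{\rho L}}\,\big(1+2\sqrt{L/r}\big)\le\delta .$$
On this event, some grid point $u$ is within $\delta$ of $PA\zeta$. It satisfies $\|Ay'/\mu-u-Az\|\le2\delta$.

Let $x^*$ be the corresponding candidate. Since $z_j(Az)_j\ge h\sqrt{w_{ij}}$ at every neighbor,
$$\sum_{j:\,x_j^*\ne z_j}w_{ij}\le\frac{4\delta^2}{h^2}=\rho h .$$
Hence $x^*$ is kept and $x_i^*=z_i$.

*The selected label is correct.* Condition on $y'$, and let $x$ be a kept candidate with $x_i\ne z_i$. Let $D$ be one plus the total weight of the neighbors at which $x$ and $x^*$ differ. Both candidates are kept and their weighted sums have opposite signs, so $D\ge1+(1-2\rho)h$.

Half the difference between the scores of $x^*$ and $x$ is Gaussian. Its mean is at least $\mu(D-2\rho h)\ge(1-3\rho)\mu D$, and its variance is at most $D/(1-\rho)$. It is nonpositive with probability at most
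$$\exp\{-(1-9\rho)\mu^2(h+1)/2\}\le e^{-(1+\epsilon/2)L}.$$

A union bound over the candidates gives $P(\check z_i\ne z_i)=o(e^{-L})$, uniformly in $i$. The expected number of errors in $\check z$ is therefore $o(h+1)$. With probability tending to one, there are fewer than $h/2$ errors. On that event, the margin condition gives $\operatorname{sign}(W\check z)=z$. ∎
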